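\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ext}{\mathrm{Ext}}

\title{The Price of a Wrong Label in Self-Directed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-directed learner chooses the order in which it labels a pool of $T$ points. Devulapalli and Hanneke characterized its realizable mistake-bound by a dimension $SDdim$, which does not depend on $T$. Their agnostic bounds grow like $\sqrt T$ and involve only the VC dimension. We determine what $SDdim$ guarantees in their agnostic model when the best concept makes $\OPT$ errors.

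If $SDdim=d$, then $\alpha\cdot\OPT+O(1)$ expected mistakes are achievable for every $\alpha>d$. The threshold $d$ is exact in the multi-class setting. It is correct to within one for binary classes, even of VC dimension $3$. Thus each wrong label can cost as much as learning the class again, in contrast with adversarial online learning. Below the threshold, we show that every binary class of finite $SDdim$ can be learned with $(1+\varepsilon)\OPT+O(\log\log T)$ expected mistakes. This improves exponentially on the $\log T$ term given by expert advice, and $\log\log T$ is optimal. Finally, the dependence on $T$ disappears when the labels are fixed in advance.
\end{abstract}

\section{Introduction}

Suppose you are filling in a large crossword, and a friend tells you the right letter after each square you attempt. You have found such a good order for the squares that you never guess wrong more than ten times, whatever the size of the grid. Now your friend is allowed to give you a few wrong letters. You could start your method over whenever it runs into a contradiction, and pay about ten guesses for each wrong letter. This seems wasteful, since nearly everything you were told is still true. Can you pay about one guess for each wrong letter instead?

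In adversarial online learning the corresponding answer is yes. If some concept makes at most $k$ errors, the optimal expected number of mistakes is $k+\Theta(\sqrt{k\,LD(H)}+LD(H))$, where $LD$ is the Littlestone dimension \citep{filmus}. The usual method runs many copies of the realizable learner, each with its own guess about which labels are wrong, and combines their predictions. In \emph{self-directed learning} \citep{goldman}, the learner also picks the next point. Different copies then want different points, and the method breaks down.

\citet{dh} showed that the optimal realizable mistake-bound of a self-directed learner is a combinatorial dimension, $SDdim(H)$. They asked whether agnostic learning should also be based on this dimension (their Section 6.1). They found that the worst-case regret on $T$ points is $\widetilde\Theta(\sqrt{VC(H)T})$, and that it can be attained in an arbitrary order. That rate is forced by purely random labels. It leaves open whether the benefit of choosing the order survives when only a few labels are wrong.

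We answer this question. Let $\OPT$ be the number of errors of the best concept, and let $R_\alpha(H,T)$ be the smallest additive term such that some learner makes at most $\alpha\cdot\OPT+R_\alpha(H,T)$ mistakes in expectation on pools of at most $T$ points. Section 2 gives the definitions, and Section 3 introduces the game behind our lower bounds. Section 4 proves the main result.

\begin{theorem}\label{thm:main}
Let $H$ be a concept class with $1\le SDdim(H)=d<\infty$.
\begin{enumerate}
\item[(i)] For any label space and every $\alpha>d$, $R_\alpha(H,T)=O(1)$.
\item[(ii)] If $H$ is binary, then for every $\alpha>1$, $R_\alpha(H,T)=O(\log\log T)$.
\end{enumerate}
These bounds are sharp in the following sense.
\begin{enumerate}
\item[(iii)] For every $d\ge2$, there is a multi-class $H$ with $SDdim(H)=d$ such that $R_\alpha(H,T)=\Omega(\log\log T)$ for every $1\le\alpha<d$.
\item[(iv)] For every $d\ge3$, there is a binary $H$ with $SDdim(H)\le d$ and $VC(H)\le3$ such that $R_\alpha(H,T)=\Theta(\log\log T)$ for every $1<\alpha<d-1$.
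\end{enumerate}
The implied constants depend only on $d$ and $\alpha$.
\end{theorem}

Section 5 discusses examples and learnability gaps, and Section 6 treats labels that are fixed in advance. Our contributions are as follows.
\begin{itemize}
\item We show that $SDdim$ is the worst-case price of one wrong label on unbounded pools. This is exact in the multi-class setting and holds to within one in the binary setting. The price has no bound in terms of the VC dimension.
\item We convert any realizable self-directed learner for a binary class with a bounded number of mistakes into an agnostic learner with ratio $1+\varepsilon$. The additive cost is $O(\log\log T)$, which is optimal.
\item For labels fixed in advance, we obtain regret $O(\sqrt{VC(H)\OPT}+VC(H)\log(\OPT+2)+SDdim(H))$ on pools of any size. Adaptive environments are therefore strictly stronger than oblivious ones.
\end{itemize}

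\section{Formal Setup}

\subsection{Basic Definitions}

A concept class $H$ is a non-empty set of functions $\mathcal X\to\mathcal Y$. It is binary if $\mathcal Y=\{0,1\}$. A \emph{pool} $S$ is a finite multiset of instances. Copies of an instance count as separate points and may receive different labels.

\subsubsection{Agnostic Self-Directed Setting}

We use the protocol of \citet[Section 6]{dh}. The learner is given $S$, and the following steps are repeated until every point is labelled.
\begin{enumerate}
\item The learner queries an unlabelled point $x_t$ and draws a prediction $\hat y_t$.
\item The environment picks a label $y_t$. It knows $x_t$ and all earlier rounds, but not $\hat y_t$.
\item The learner sees $y_t$.
\end{enumerate}
Both players may randomize. Let $M$ be the number of rounds with $\hat y_t\ne y_t$. Let $\err(h)$ be the number of rounds with $h(x_t)\neq y_t$, and put $\OPT=\min_{h\in H}\err(h)$. We speak of the learner's \emph{mistakes} and a concept's \emph{errors}.

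\subsubsection{$\alpha$-Regret and the Critical Ratio}

For $\alpha\ge1$, define
\[
R_\alpha(H,T)=\sup_{|S|\le T}\ \inf_{\text{learner}}\ \sup_{\text{environment}}\ \E[M-\alpha\cdot\OPT].
\]
Thus $R_1$ is the usual regret. The \emph{critical ratio} of $H$ is
\[
\alpha^*(H)=\inf\{\alpha\ge1:\ \sup\nolimits_T R_\alpha(H,T)<\infty\}.
\]

The learners in Section 4 choose $x_t$ and the distribution of $\hat y_t$ as deterministic functions of the earlier labels. The \emph{loss} of a round is the mass that this distribution puts on labels other than $y_t$. Since the environment does not see $\hat y_t$, the expected total loss equals $\E[M]$. It therefore suffices to bound the total loss on every sequence of labels.

\subsubsection{Known Facts}

\paragraph{The SD-SOA.} On every pool there is a deterministic learner, the SD-SOA, that makes at most $SDdim(H)$ mistakes whenever the labels agree with a concept in $H$. Moreover, $SDdim(H)$ is the least bound that deterministic learners can guarantee on all pools, and $VC(H)\le SDdim(H)$ for binary $H$ \citep{dh}. On a repeated instance, the SD-SOA predicts the label it saw before. On unrealizable labels, we let it continue in some fixed way.

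\paragraph{Multiplicative weights.} Take countably many experts with a prior $\pi$, and let $0<\eta\le1/2$. Follow expert $j$ with probability proportional to $\pi_j(1-\eta)^{L_j}$, where $L_j$ is its number of mistakes so far. Then, for every $j$, the total loss is at most
\begin{equation}\label{eq:mw}
(1+\eta)L_j+\eta^{-1}\ln(1/\pi_j)
\end{equation}
\citep{lw,cbl}.

\paragraph{Counting.} A binary class of VC dimension $v$ induces at most $(n+1)^v$ labellings of $n$ points \citep{sauer}. The dual class, in which points act on concepts, has VC dimension less than $2^{v+1}$ \citep{assouad}. We write $v^*$ for the larger of $1$ and the dual VC dimension.

\subsection{Relation to Previous Literature}

The realizable theory of self-directed learning was developed by \citet{goldman}, \citet{bek} and \citet{dh}. The agnostic learner of \citet{dh} runs multiplicative weights over the restrictions of $H$ to the pool. By \eqref{eq:mw}, this approach gives $R_{1+\varepsilon}(H,T)=O(VC(H)\varepsilon^{-1}\log T)$. Restarting the SD-SOA after every $d+1$ mistakes gives $M\le(d+1)\OPT+d$. We know of no stronger earlier bounds for general classes of finite $SDdim$, and of no earlier such class with $\alpha^*(H)>1$.

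For adversarial orders, bounds in terms of the number of wrong labels were studied by \citet{auerlong}, \citet{bps} and \citet{filmus}. Recent work on neighbouring models, with rates expressed in the pool size, includes \citet{devale} and \citet{hs}. A doubly logarithmic bound also appears in \citet{dktz}, for realizable halfspaces on random pools. Their argument is based on margins and is unrelated to ours.

Several ingredients of our proofs have earlier sources. Recursively arranged cyclic blocks were used by \citet{bek} to separate the self-directed mistake-bound from the VC dimension. Multi-class labels that disclose structural information were used by \citet{dh}. Grouping points that few concepts separate goes back to \citet{cw}, and our reweighting argument follows \citet{clarkson}. Section 6 relies on the leave-one-out theorem of \citet{mqz}.

\section{Chain Game}

We want a game in which the environment repeatedly surprises the learner with a positive label, while some concept explains all but a $1/q$ fraction of the surprises. The positive points will form a \emph{chain}, and each will have one of $q$ colours. A concept is a chain with one colour removed, so the rarest colour gives a good fit. Removing a colour also breaks a cycle in the construction. This is what makes the concepts easy to learn from correct labels.

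\subsection{Chains}

Fix integers $q,m\ge2$. We define sets $X_0,X_1,\dots$ and give each $x\in X_L$ an \emph{address} $c(x)=(c_1(x),\dots,c_L(x))\in\mathbb Z_q^L$.

Let $X_0$ be a set of $m$ points with empty addresses. Given $X_{L-1}$, choose a prime $p$ with $|X_{L-1}|<p<2|X_{L-1}|$, which is necessarily odd. Identify $X_{L-1}$ with a subset of $\mathbb F_p\setminus\{0\}$, and put
\[
X_L=\mathbb Z_q\times X_{L-1}\times\mathbb F_p,\qquad c(j,a,b)=(j,c(a)).
\]
Since $2q|X_L|\le(2q|X_{L-1}|)^2$, we have
\begin{equation}\label{eq:size}
m\le |X_L|\le(2qm)^{2^L}.
\end{equation}
Each point $x=(j,a,b)\in X_L$ defines an injection
\[
\varphi_x:X_{L-1}\to X_L,\qquad \varphi_x(z)=(j-1,\ z,\ az+b).
\]
We call its image the \emph{line} of $x$. Lines have two properties.
\begin{enumerate}
\item[(L1)] The lines of two distinct points share at most one point. Indeed, two points of a line determine $j$, $a$ and $b$.
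\item[(L2)] Two points cannot each lie on the line of the other. For $(j,a,b)$ and $(j',a',b')$, this would give $b'=aa'+b$ and $b=a'a+b'$. Then $2aa'=0$ in $\mathbb F_p$, which is false.
\end{enumerate}

\begin{definition}[Chain]
The empty sequence is a chain in every $X_L$, and it is the only chain in $X_0$. For $L\ge1$, the non-empty chains in $X_L$ are the sequences $(x,\varphi_x(z_1),\dots,\varphi_x(z_r))$, where $x\in X_L$ and $(z_1,\dots,z_r)$ is a chain in $X_{L-1}$. For a chain $u$, let $\Ext(u)$ be the set of points $x$ such that $(u,x)$ is a chain.
\end{definition}

\begin{lemma}\label{lem:chains}
Let $u=(x_1,\dots,x_\ell)$ be a chain in $X_L$.
\begin{enumerate}
\item[(a)] If $s<t$, then $c(x_s)$ and $c(x_t)$ agree in their first $s-1$ digits, and $c_s(x_t)=c_s(x_s)-1$.
\item[(b)] If $s<t$, then every chain containing both $x_s$ and $x_t$ begins with $(x_1,\dots,x_s)$.
\item[(c)] If $\ell<L$, then $|\Ext(u)|\ge m$. If $\ell=L$, then $\Ext(u)=\emptyset$. For every $x\in\Ext(u)$, we have $\Ext(u,x)\subseteq\Ext(u)$.
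\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $L$. Part (a) follows from $c(\varphi_x(z))=(c_1(x)-1,c(z))$. Part (c) follows from $\Ext(\emptyset)=X_L$ for $L\geq 1$ and $\Ext(x,\varphi_x(u'))=\varphi_x(\Ext(u'))$.

For (b), let $u'$ be a chain containing $x_s$ and $x_t$. All points of a chain after the first share their first digit, and it differs from the first digit of the first point.

If $s=1$, then $x_s$ and $x_t$ have different first digits, so one of them starts $u'$. Since $x_t$ lies on the line of $x_1$, (L2) shows that $x_t$ cannot start $u'$.

If $s>1$, then they have the same first digit, so neither starts $u'$. Both lie on the line of $x_1$ and on the line of the first point of $u'$. By (L1), that first point is $x_1$. Now apply $\varphi_{x_1}^{-1}$ to the rest of both chains and use the inductive hypothesis.
\end{proof}

\subsection{The Concept Classes}

Let $\mathcal X_q$ be the disjoint union of the sets $X_L$ over all $L\ge1$ and $m\ge2$. A chain in $\mathcal X_q$ means a chain in one of these components. The \emph{colour} of $x_t$ in a chain $u=(x_1,\dots,x_\ell)$ is $c_t(x_t)$.

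\begin{definition}
For a chain $u$ and $i\in\mathbb Z_q$, a point is \emph{positive} for $(u,i)$ if it lies on $u$ and its colour in $u$ is not $i$.
\begin{itemize}
\item The binary concept $h_{u,i}$ gives each positive point the label $1$.
\item The multi-class concept $g_{u,i}$ gives each positive point $x_t$ the label $(x_1,\dots,x_t)$.
\end{itemize}
Both give all other points the label $0$. Let $H_q=\{h_{u,i}\}$ and $G_q=\{g_{u,i}\}$.
\end{definition}

For $i\in\mathbb Z_q$, order the digits as $i,i+1,\dots,i+q-1$. Let $<_i$ order each component lexicographically by address. Ties are broken arbitrarily, and the components are placed in an arbitrary order. A digit $j\ne i$ comes after $j-1$, so Lemma \ref{lem:chains}(a) gives
\begin{equation}\label{eq:reverse}
\text{if $s<t$ and $x_s$ is positive for $(u,i)$, then } x_t<_i x_s.
\end{equation}
A learner that follows $<_i$ therefore meets the positive points of $(u,i)$ from last to first.

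\subsection{The Environment}\label{sec:env}

The \emph{chain game} is played on the pool $X_L$. The environment holds a chain $u$, initially empty, and answers a query $x$ as follows.
\begin{enumerate}
\item If $x\notin\Ext(u)$, or if $m$ coins have already been tossed, it answers $0$.
\item Otherwise it tosses a fair coin. On tails it answers $0$. On heads it appends $x$ to $u$. It then answers $1$ in the binary game, and the new chain $u$ in the multi-class game.
\end{enumerate}

\section{Main Results}

Theorem \ref{thm:main} follows from three quantitative statements.

\begin{theorem}\label{thm:above}
Let $1\le SDdim(H)=d<\infty$ and $0<\eta\le1/2$. On every pool, there is a learner whose total loss on every label sequence is at most
\[
(1+\eta)\,d\,(\OPT+1)+2\eta^{-1}\ln(\OPT+2).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $q\ge2$, we have $SDdim(G_q)\le q$, $SDdim(H_q)\le q+1$ and $VC(H_q)\le3$. For $H\in\{G_q,H_q\}$ and $1\le\alpha<q$,
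\[
R_\alpha(H,T)\ge(1-\alpha/q-o(1))\log_2\log_2T.
\]
Moreover, for every integer $k\ge0$ and every $\delta>0$, there are a pool and an environment that always keep $\OPT\le k$ and force $\E[M]\ge q(k+1)-1-\delta$ for every learner.
\end{theorem}

\begin{theorem}\label{thm:loglog}
Let $H$ be binary with $1\le SDdim(H)=d<\infty$ and $VC(H)=v$. For $0<\varepsilon\le1$ and $T\ge16$,
\[
R_{1+\varepsilon}(H,T)\le C\,d\,v\,(v^*)^2\,\varepsilon^{-2}\ln\ln T,
\]
where $C$ is an absolute constant.
\end{theorem}

\subsection{Ratios Above $SDdim$}

\begin{proof}[Proof of Theorem \ref{thm:above}]
A base learner fixes the order of the queries. It works in epochs. Each epoch starts a fresh SD-SOA on the unlabelled points and ends at its $d$-th mistake, or when the pool is exhausted. At the end of epoch $j$, let $f_j$ be the labelling of the remaining points that this run would produce if all its further predictions were confirmed. If $h\in H$ made no error in epoch $j$, then $f_j=h$ on the remaining points, because the run cannot make $d+1$ mistakes on $h$.

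Expert $j$ copies the base learner through epoch $j$ and follows $f_j$ afterwards. Let $h$ be optimal and put $k=\OPT$. Suppose first that $h$ errs in every epoch. Then there are at most $k$ epochs, and expert $k+1$ makes at most $dk$ mistakes. Otherwise, let $j\le k+1$ be the first epoch without an error of $h$. At least $j-1$ errors of $h$ come before it, so expert $j$ makes at most $dj+k-(j-1)\le d(k+1)$ mistakes. Apply \eqref{eq:mw} with $\pi_j=1/(j(j+1))$.
\end{proof}

\subsection{Lower Bound}

We first show that the two classes are easy in the realizable setting. Let the target correspond to $(u,i^*)$, with $u=(x_1,\dots,x_\ell)$, and let the pool be any finite subset of $\mathcal X_q$.

Both learners below maintain a \emph{known prefix} of $u$, which starts empty and only grows. A pool point is \emph{open} if it is unlabelled and is not in the known prefix. An \emph{$i$-sweep} queries the open points in the order $<_i$ and predicts $0$. It stops at its first mistake, or when no open point is left. By \eqref{eq:reverse}, an $i^*$-sweep that makes a mistake finds the last open positive point of $u$.

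Once no open point is left, the rest of the pool costs at most one mistake. The learner predicts that each remaining point $x_t$ of the known prefix is positive. A mistake reveals $i^*=c_t(x_t)$, and this determines all remaining labels.

\begin{lemma}\label{lem:multi}
$SDdim(G_q)\le q$.
\end{lemma}

\begin{proof}
Run the $i$-sweeps for $i=0,\dots,q-1$. Each mistake reveals a longer prefix of $u$, which becomes the known prefix. If some sweep ends without a mistake, then no open point is left and the total is at most $(q-1)+1$.

Suppose instead that all $q$ sweeps end in mistakes. No open positive point remains after the $i^*$-sweep, so $i^*=q-1$. The learner now knows every remaining label.
\end{proof}

\begin{lemma}\label{lem:binary}
$SDdim(H_q)\le q+1$ and $VC(H_q)\le3$.
\end{lemma}

\begin{proof}
Let $F$ be the set of positive points found by the sweeps so far. Suppose $|F|\ge2$. By Lemma \ref{lem:chains}(b), all chains containing $F$ list its points in the same order, and they coincide up to and including the second-to-last point of $F$. This common part is the known prefix. When $|F|\le1$, the known prefix is empty.

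Run the $i$-sweeps for $i=0,\dots,q-1$. If they all end in mistakes, let $z$ be the last point of $F$ along $u$, and repeat the sweep that found $z$. If any of these sweeps ends without a mistake, then no open point is left and at most $q$ mistakes have occurred. The total is then at most $q+1$.

Suppose that all $q+1$ sweeps end in mistakes. Let $x$ be the point found by the first $i^*$-sweep. Every positive point that remained open after that sweep precedes $x$ on $u$. If $x\ne z$, then $x$ and all its predecessors were in the known prefix before the final sweep, so that sweep could not have made a mistake. Hence $x=z$, and the learner can conclude that the repeated sweep has index $i^*$.

The final sweep therefore finds the last open positive point $x'$. As $x'$ precedes $z$, it joins the known prefix together with all its predecessors. No open positive point remains and $i^*$ is known, so there are no further mistakes.

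Finally, suppose that four points are shattered. They lie on a common chain, as $x_a,x_b,x_s,x_t$ with $a<b<s<t$. Any concept that labels $x_s$ and $x_t$ with $1$ comes from a chain beginning with $(x_1,\dots,x_s)$. Among these concepts, the pattern $(0,0)$ on $(x_a,x_b)$ requires $c_a(x_a)=c_b(x_b)$, while the pattern $(0,1)$ requires $c_a(x_a)\ne c_b(x_b)$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:game}
Let $K$ be the length of the final chain in the chain game. For every learner, $K$ is distributed as $\min\{L,\mathrm{Bin}(m,1/2)\}$. Moreover, $\E[M]\ge\E[K]$, and $\OPT\le\lfloor K/q\rfloor$ always.
\end{lemma}

\begin{proof}
Let $u$ be the final chain, and suppose $K<L$. By Lemma \ref{lem:chains}(c), $\Ext(u)$ has at least $m$ points. Each of them was an extension of the current chain at the time it was queried, so all $m$ coins were tossed. Thus the tossing stops exactly at the $L$-th head or the $m$-th toss, which gives the distribution of $K$.

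Each toss produces a head with conditional probability $1/2$, and a mistake with conditional probability at least $1/2$. Hence $\E[M]\ge\E[K]$.

The concept corresponding to $(u,i)$ errs exactly on the points of $u$ with colour $i$. Some colour occurs at most $\lfloor K/q\rfloor$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The dimension bounds are Lemmas \ref{lem:multi} and \ref{lem:binary}. By Lemma \ref{lem:game},
\[
\E[M-\alpha\cdot\OPT]\ge(1-\alpha/q)\,\E[K].
\]
Take $m=4L$, so that $\E[K]=(1-o(1))L$. Let $L$ be the largest integer with $(8qL)^{2^L}\le T$. Then $|X_L|\le T$ by \eqref{eq:size}, and $L=(1-o(1))\log_2\log_2T$. For the last claim, take $L=q(k+1)-1$ and let $m$ be large enough that $\E[K]\ge L-\delta$.
\end{proof}

\subsection{A Doubly Logarithmic Upper Bound}

A wrong label does little harm if the learner can check it on many copies of the same point. A large pool need not contain copies, but it contains groups of points that almost no concept separates. We run the SD-SOA on such groups. If the run has a large loss, then either the best concept made about as many errors, or it is one of the rare concepts that split a group. Reweighting ensures that the second case occurs only a bounded number of times. A successful run lets us shrink the pool from $n$ points to $n^{1-\Omega(1)}$ points, so $O(\log\log T)$ phases suffice.

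Fix $\eta\le1/2$ with $1/\eta$ an integer, and put
\[
\kappa=30vv^*,\qquad \lambda_0=(\kappa/\eta^2)^2,\qquad w=2d/\eta^2.
\]
Suppose that a phase starts with a pool $Q$ of $n$ unlabelled points. Let $V$ be the set of restrictions of $H$ to $Q$, and put
\[
\lambda=n^{1/(15v^*)},\qquad B=\lfloor\lambda\rfloor.
\]
A phase is started only if $\lambda\ge\lambda_0$. In particular $\lambda\ge14400$. Using $\ln\lambda\le\sqrt\lambda$, we get
\begin{equation}\label{eq:V}
|V|\le n^{2v}=\lambda^\kappa,\qquad \kappa\ln\lambda\le\eta^2\lambda\le\lambda/4.
\end{equation}

The next two lemmas provide the groups and a way to predict within them. They are proved in Appendix \ref{app}. A concept \emph{splits} a group if it is not constant on it.

\begin{lemma}\label{lem:groups}
For every $Q'\subseteq Q$ and every probability distribution $W$ on $V$, there is a family of disjoint groups, each consisting of $2B+1$ points of $Q'$, with the following properties.
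\begin{enumerate}
\item[(a)] The concepts that split some group have total $W$-mass at most $\lambda^{-2}$.
\item[(b)] Any two concepts in $V$ that disagree on more than $n/\lambda^3$ points of $Q'$ disagree on more than $2B$ points in the union of the groups.
\end{enumerate}
\end{lemma}

The \emph{drift rule started at $b\in\{0,1\}$} is online gradient descent on $[0,1]$ \citep{zinkevich}. It predicts $1$ with probability $p$, where initially $p=b$. After a label $1$ it sets $p\leftarrow\min\{1,p+\eta\}$, and after a label $0$ it sets $p\leftarrow\max\{0,p-\eta\}$.

\begin{lemma}\label{lem:drift}
Let $z\in\{0,1\}$. On a sequence in which $e$ labels differ from $z$, the drift rule started at $b$ has loss at most $(1+\eta)e+\eta^{-1}\mathbf 1[b\ne z]$.
\end{lemma}

\paragraph{One phase.} A phase has two stages. It is \emph{interrupted} as soon as its total loss reaches $\lambda$.

\medskip\noindent\textbf{Stage 1.} Give every concept in $V$ weight $1$. Make attempts as follows until one succeeds.
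\begin{enumerate}
\item Apply Lemma \ref{lem:groups} to the unlabelled points and the normalized weights. Choose a representative in each group, and start a fresh SD-SOA on the representatives.
\item When the SD-SOA selects a representative and proposes a label $b$, query the whole group using the drift rule started at $b$. Report the majority label of the group to the SD-SOA.
\item If the loss of the attempt reaches $w$, \emph{abort} it immediately. Multiply by $\lambda$ the weight of every concept that splits one of the groups chosen in step 1.
\item The attempt \emph{succeeds} if all its groups are labelled without an abort.
\end{enumerate}

\noindent\textbf{Stage 2.} Let $f\in V$ have the fewest errors on the points of the successful attempt. Let $V_0$ consist of the concepts in $V$ that disagree with $f$ on at most $n/\lambda^3$ unlabelled points. Give each of them weight $1$, and discard the old weights. Call an unlabelled point $x$ \emph{safe} if the concepts $g\in V_0$ with $g(x)\ne f(x)$ hold at most a $\lambda^{-2}$ fraction of the current weight. While a safe point $x$ exists, do the following.
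\begin{enumerate}
\item Query $x$ and predict $f(x)$.
\item After a mistake, multiply by $\lambda$ the weight of every $g\in V_0$ with $g(x)\ne f(x)$.
\end{enumerate}

\begin{lemma}\label{lem:phase}
A phase that is not interrupted leaves at most $n/\lambda$ points unlabelled. In any phase, if $h\in H$ makes $e$ errors, then the loss of the phase is at most $(1+2\eta)e+C_0$, where $C_0=(\kappa+2)(w+2)$.
\end{lemma}

\begin{proof}
At the end of Stage 2, draw $g\in V_0$ with probability proportional to its weight. It disagrees with $f$ on each remaining point with probability more than $\lambda^{-2}$, and on at most $n/\lambda^3$ of them in total. So at most $n/\lambda$ points remain.

The loss of a phase is always less than $\lambda+1$. If $e>B$, then $e>\lambda$ and the second claim follows. Assume from now on that $e\le B$.

\emph{Reweightings.} Each reweighting multiplies the total weight by at most $1+1/\lambda$. Each follows a loss of at least $1$, so a stage has at most $\lambda+1$ of them. By \eqref{eq:V}, the total weight never exceeds $(1+1/\lambda)^{\lambda+1}|V|\le\lambda^{\kappa+1}$. Hence the weight of $h$ is multiplied at most $\kappa+1$ times in each stage.

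\emph{Stage 1.} Every attempt has loss less than $w+1$. There are at most $\kappa+1$ aborted attempts in which $h$ splits a group, and at most one attempt that is not aborted. Together these have loss at most $(\kappa+2)(w+1)$.

Consider any other attempt. It is aborted, so its loss $\ell$ is at least $w$, and $h$ is constant on each of its groups. Since $e\le B$, the majority label of every completed group is the value of $h$ on that group. The SD-SOA is therefore running on the target $h$. Its proposal differs from $h$ on at most $d$ groups, counting the group in which the abort occurs. Let $e'$ be the number of errors of $h$ in this attempt. Summing Lemma \ref{lem:drift} over the groups gives
\[
\ell\le(1+\eta)e'+d/\eta=(1+\eta)e'+\eta w/2\le(1+\eta)e'+\eta\ell/2.
\]
As $\eta\le1/2$, it follows that $\ell\le(1+2\eta)e'$.

\emph{Stage 2.} On the points of the successful attempt, $h$ has at most $B$ errors, and hence so does $f$. They disagree on at most $2B$ of these points, so $h\in V_0$ by Lemma \ref{lem:groups}(b). Every mistake in this stage either is an error of $h$ or multiplies the weight of $h$ by $\lambda$. The loss of the stage thus exceeds the number of errors of $h$ in it by at most $\kappa+1$.

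Adding the bounds for the two stages proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loglog}]
Take $\eta=1/\lceil4/\varepsilon\rceil$. Run phases until one is interrupted or fewer than $\lambda_0^{15v^*}$ points remain. Label the remaining points in any order, using multiplicative weights with the uniform prior on the restrictions of $H$ to those points.

A completed phase multiplies $\ln n$ by at most $1-1/(15v^*)$. The number of phases is therefore at most $D=1+15v^*\ln\ln T$. Fix $h\in H$. Let $e_1$ be its number of errors during the phases, and $e_2$ its number of errors afterwards. By Lemma \ref{lem:phase}, the loss during the phases is
\[
\ell_1\le(1+2\eta)e_1+C_0D.
\]

If a phase was interrupted, then $\ell_1\ge\lambda$ for that phase. By \eqref{eq:mw} and \eqref{eq:V}, the remaining loss is at most $(1+\eta)e_2+\eta\lambda\le(1+\eta)e_2+\eta\ell_1$. If no phase was interrupted, there are at most $\lambda_0^\kappa$ experts, and the remaining loss is at most $(1+\eta)e_2+\eta^{-1}\kappa\ln\lambda_0$. In both cases, the total loss is at most
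\[
(1+\eta)(1+2\eta)\,\err(h)+2C_0D+\eta^{-1}\kappa\ln\lambda_0.
\]
The first coefficient is at most $1+4\eta\le1+\varepsilon$. We have $C_0=O(dvv^*\eta^{-2})$. Since $v^*\le2^{v+1}$ and $v\le d$, we also have $\ln\lambda_0=O(d/\eta)$. This gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (i), choose $\eta$ with $(1+\eta)d<\alpha$ in Theorem \ref{thm:above}. The bound there, minus $\alpha\cdot\OPT$, is at most a constant depending on $d$ and $\alpha$. Part (ii) follows from Theorem \ref{thm:loglog}. For (iii), take $G_d$ in Theorem \ref{thm:lower}. Its dimension cannot be smaller than $d$, by (i). For (iv), take $H_{d-1}$ and combine Theorem \ref{thm:lower} with (ii).
\end{proof}

\section{Examples and Learnability Gaps}

\paragraph{Example: Axis-Aligned Rectangles.} Rectangles in $\mathbb R^r$ have $SDdim=VC=2r$ \citep{dh} and infinite Littlestone dimension. Any $s$ rectangles produce at most $(4s+1)^r$ membership patterns, so $v^*=O(r\log(r+1))$. Theorem \ref{thm:loglog} gives $(1+\varepsilon)\OPT+\mathrm{poly}(r)\,\varepsilon^{-2}\log\log T$ expected mistakes on every pool.

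\subsection{$VC$ vs $SDdim$}

The hypothesis of finite $SDdim$ is needed in our upper bounds. An environment can follow a realizable self-directed tree of depth $SDdim(H,S)$, as defined by \citet[Section 3]{dh}. When the query belongs to the current node, it takes one of the two edges for that point at random. Otherwise it returns the label already fixed along the path. Then $\OPT=0$ and $\E[M]\ge SDdim(H,S)/2$. Together with Theorem \ref{thm:above}, this shows that $\alpha^*(H)$ is finite exactly when $SDdim(H)$ is finite.

The classes of \citet{bek} have VC dimension $3$ and self-directed dimension $n+3$ on $3^{n+1}$ points. Hence no bound on $R_\alpha$ that depends only on $\alpha$, $T$ and the VC dimension can be $o(\log T)$. For binary classes and $\alpha>1$, the worst-case rate is thus $\log T$ under a bound on $VC$, and at most $\log\log T$ under a bound on $SDdim$.

\subsection{$\alpha^*$ vs $SDdim$}

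By Theorem \ref{thm:main}, for every $d\ge1$,
\[
\sup_{SDdim(H)\le d}\alpha^*(H)=d,
\qquad
d-1\le\sup_{\substack{SDdim(H)\le d\\ H\text{ binary}}}\alpha^*(H)\le d.
\]
The class $G_d$ attaining the first supremum has a countably infinite label space. We have not closed the gap of one in the binary case. It arises because Lemma \ref{lem:binary} needs two positive points to identify a prefix, whereas Lemma \ref{lem:multi} needs one.

\medskip\noindent\textbf{Open Problem 1.} What is the exact value of the binary supremum?

\medskip\noindent\textbf{Open Problem 2.} Can the factor $dv(v^*)^2$ in Theorem \ref{thm:loglog} be replaced by a polynomial in $d$?

\section{Oblivious Setting}

The environment in the chain game builds its labels in response to the queries. We now show that this is necessary. Call an environment \emph{oblivious} if it fixes the labels of the whole pool before play begins.

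\begin{theorem}\label{thm:obl}
Let $H$ be binary with $1\le SDdim(H)=d<\infty$ and $VC(H)=v$. On every pool there is a randomized learner such that, for every fixed labelling with $\OPT=k$,
\[
\E[M]\le k+240\sqrt{vk}+O\big(d+v\log(k+2)\big).
\]
The implied constant is absolute, and the learner does not need to know $k$.
\end{theorem}

The term $\sqrt{vk}$ is needed up to a constant, by the random-label lower bound of \citet[Section 6.4]{dh} on a pool of about $2k$ points. For $H_q$, at most $k$ wrong labels therefore cost $(1+o(1))k$ mistakes when they are fixed in advance, and at least $qk$ mistakes when they are chosen adaptively.

We use Theorem 2 of \citet{mqz}, which sharpens a bound of \citet{long}. It states that for any $t$ points, repeats allowed, there is a deterministic rule that predicts the label of each point from the labels of the other $t-1$, with the following guarantee. On a labelling whose best concept makes $\rho$ errors, the number of wrong predictions among the $t$ is at most
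\begin{equation}\label{eq:loo}
\rho+120\sqrt{v\rho}+7202v.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:obl}]
List the pool in a uniformly random order $z_1,\dots,z_T$. Put $\beta=2^{\lceil d/v\rceil}$ and $t_j=\lfloor T/\beta^j\rfloor$.

For $j=0,1,\dots$, run the SD-SOA on $\{z_1,\dots,z_{t_j}\}$, simulating any query whose label is already known. Abandon the run at its $(d+1)$-st mistake. Stop at the first index $J$ whose run is not abandoned. Such an index exists because $t_j$ is eventually $0$.

Then, for $t=t_J+1,\dots,T$, predict the label of $z_t$ by the leave-one-out rule for the unordered collection $\{z_1,\dots,z_t\}$. Skip $z_t$ if it is already labelled.

Fix an optimal concept, and let $K_t$ count its errors among $z_1,\dots,z_t$. Then $\E[K_t]=kt/T$. Let $F_j$ be the event $K_{t_j}\ge1$. If $J>j$, then $F_j$ holds. Hence
\[
\E[J]\le\Gamma,\qquad\text{where}\quad\Gamma=\sum_{j\ge0}\Pr(F_j)\le\sum_{j\ge0}\min\{1,k\beta^{-j}\}\le\log_\beta(k+1)+3.
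\]
The runs of the SD-SOA make at most $(d+1)(\Gamma+1)$ mistakes in expectation.

Now let $t_{j+1}<t\le t_j$. The leave-one-out rule is used on $z_t$ only if $J>j$, and hence only on $F_j$. Condition on $z_{t+1},\dots,z_T$. This determines $F_j$, $K_t$ and the collection $\{z_1,\dots,z_t\}$, and $z_t$ is uniform in that collection. By \eqref{eq:loo} and Jensen's inequality, the probability that the rule is used on $z_t$ and makes a mistake is at most
\[
\frac1t\,\E\Big[\mathbf 1_{F_j}\big(K_t+120\sqrt{vK_t}+7202v\big)\Big]
\le\frac kT+120\sqrt{\frac{vk}{tT}}+\frac{7202\,v\Pr(F_j)}{t}.
\]
The sum of $1/t$ over $t_{j+1}<t\le t_j$ is at most $1+\ln\beta$. Summing over all $t$, the leave-one-out predictions make at most
\[
k+240\sqrt{vk}+7202\,v(1+\ln\beta)\,\Gamma
\]
mistakes in expectation. Finally, $v\le d$ gives $v(1+\ln\beta)=O(d)$, and $d\,\Gamma\le3d+v\log_2(k+1)$.
\end{proof}

\appendix

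\section{Proofs of Lemma \ref{lem:groups} and Lemma \ref{lem:drift}}\label{app}

\subsection{Lemma \ref{lem:groups}}

\begin{proof}
Call two points \emph{far} if a concept drawn from $W$ gives them different labels with probability more than $\lambda^{-9}$. Draw $s=\lceil2\lambda^9\ln n\rceil$ concepts independently from $W$. A given far pair is separated by none of them with probability at most $n^{-2}$. There are fewer than $n^2$ pairs, so some choice of $s$ concepts separates every far pair. Fix such a choice, and partition $Q'$ into cells according to the labels of these $s$ concepts. No cell contains a far pair.

By \eqref{eq:V}, $2\ln n\le\kappa\ln\lambda\le\lambda/4$, so $s+1\le\lambda^{10}$. Sauer's lemma for the dual class bounds the number of cells by $\lambda^{10v^*}$. Cut each cell into groups of size $2B+1\le3\lambda$, leaving over fewer than $2B+1$ of its points. The total number of leftover points is at most
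\[
3\lambda^{10v^*+1}\le\frac{n}{2\lambda^3},
\]
since $n=\lambda^{15v^*}$ and $\lambda\ge6$. Keep each group independently with probability $\theta=\lambda^6/n\le1$.

The concepts that split a given group have $W$-mass at most $(2B+1)\lambda^{-9}$, and there are at most $n/(2B+1)$ groups. The expected mass of the concepts that split a kept group is therefore at most $\theta n\lambda^{-9}=\lambda^{-3}$. By Markov's inequality, (a) fails with probability at most $1/\lambda$.

Suppose that two concepts disagree on more than $n/\lambda^3$ points of $Q'$. More than $n/(2\lambda^3)$ of these points lie in groups, so at least $n/(6\lambda^4)$ groups contain a disagreement. The number of such groups that are kept is binomial with mean $\mu\ge\lambda^2/6\ge4B$. By the Chernoff bound, it is at most $2B$ with probability at most $e^{-\mu/8}\le e^{-\lambda^2/48}$. By \eqref{eq:V}, there are at most $|V|^2\le e^{\lambda/2}$ pairs of concepts. Hence (b) fails with probability at most $e^{\lambda/2-\lambda^2/48}<1/2$.

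The two failure probabilities sum to less than $1$, so some choice of kept groups satisfies both (a) and (b).
\end{proof}

\subsection{Lemma \ref{lem:drift}}

\begin{proof}
Write the current probability of predicting $1-z$ as $a\eta$, with $a\in\{0,1,\dots,1/\eta\}$. Put $\Phi=\eta a(a+1)/2\ge0$.

On the label $z$, the loss is $a\eta$ and $\Phi$ decreases by exactly $a\eta$. On the label $1-z$, the loss is $1-a\eta$ and $\Phi$ increases by at most $(a+1)\eta$. The loss plus the change in $\Phi$ is thus $0$ in the first case and at most $1+\eta$ in the second.

Initially, $\Phi=0$ if $b=z$, and $\Phi=(1/\eta+1)/2\le1/\eta$ otherwise. Summing over the sequence proves the bound.
\end{proof}

\end{document}
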